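# On Rearrangement of Stationary Sequences and the Rate of Approximation of Recursive Kernel Density Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider stationary sequences which satisfy a Doeblin-type restart condition and whose $j$-variate densities are at most $C^j$ times the product of the marginals. Two such sequences can be constructed so that one is exactly a permutation of the other, with the $n$-th term moved by $O(\log^{11}n)$ places, if and only if they have the same marginal density $f$ and the same kernel $\sum_{j\ge2}\{f_{1j}(x,y)+f_{1j}(y,x)-2f(x)f(y)\}$. Otherwise their first $n$ terms cannot be made to agree up to $o(\sqrt n)$ values. In the first case their recursive estimates of $f^{(r)}$, with a regular kernel and nonincreasing windows $a_n$, differ uniformly by $O(\log^{11}n/(na_n^{r+1}))$ almost surely. Versions under $L^q$ bounds on the joint densities are also given. For $1+1/k<q\le2$ and equal $k$-dimensional distributions, the best exponent of displacement is $1/(k(q-1))$.

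AMS Subject Classification: Primary 60F15, 62G07; Secondary 60G10, 60G55

Key-words: Density estimation, Recursive estimation, Dependence index, Strong approximation, Coupling

## 1. Introduction

Let $\{X_j\}$ be a strictly stationary sequence with marginal density $f$, and let $f_{1j}$ be the density of $(X_1,X_j)$. The recursive estimator of $f^{(r)}$ with kernel $K$ and windows $a_j$ is

$$f_{n,X}^{(r)}(x)=\frac1n\sum_{j=1}^n\frac1{a_j^{r+1}}K^{(r)}\Big(\frac{x-X_j}{a_j}\Big).\tag{1.1}$$

For $r=0$ it goes back to Wolverton and Wagner [19], and Masry [14] studied it for mixing sequences. Castellana and Leadbetter [5] introduced the dependence index

$$\beta_n=\sup_{x,y}\sum_{j=2}^n|f_{1j}(x,y)-f(x)f(y)|.$$

Abdul-Al [1] used it to study the covariance of (1.1) under several mixing conditions, Doeblin's among them, and arrived at the same limit in every case.

A covariance can depend only on bivariate distributions. It is much less clear how far these distributions govern the estimates themselves, as random functions of $x$ and $n$. This is a question of strong approximation.

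The closest earlier result is due to Neumann [17]. Under conditions on mixing and on conditional densities, he paired $n$ dependent observations with $n$ independent ones so that the two sets differ in $O((n^{1/2}|A|+1)\log n)$ points of each interval $A$. The soft local times of Popov and Teixeira [18] give couplings of the same kind.

Errors far below $n^{1/2}$ were obtained for independent variables by Komlós, Major and Tusnády [11]. For the sums of one function of a dependent sequence they were obtained by Berkes, Liu and Wu [4] and by Merlevède and Rio [15]. For the empirical distribution function of an absolutely regular sequence, Dedecker, Merlevède and Rio [6] reached $n^{1/3}$, up to logarithms. These are Gaussian approximations, which do not match individual observations. Bai and Hsing [2] showed, in a different model, that dependence can be largely hidden by forgetting the order of the data.

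Our purpose is to obtain an approximation of Komlós–Major–Tusnády type in which every observation is matched exactly. The deciding quantity is a signed, symmetric form of the dependence index,

$$G(x,y)=\sum_{j=2}^\infty\{f_{1j}(x,y)+f_{1j}(y,x)-2f(x)f(y)\}.\tag{1.2}$$

Assume a restart condition of Doeblin type and a bound on the joint densities relative to the marginals (Conditions 1 and 2 below, with $q=\infty$). We show that two sequences admit a coupling with

$$Y_j=X_{\pi(j)}\ \text{ for all }j,\qquad |\pi(j)-j|=O(\log^{11}j),$$

where $\pi$ is a permutation, if and only if they have the same $f$ and the same $G$ (Theorem 3.3). Their distributions of order three and higher need not be related. Since no observation moves far, the result applies to order-dependent statistics such as (1.1) (Theorem 3.5). Theorems 3.6 and 3.7 deal with weakly integrable densities and with sharpness.

## 2. Preliminaries and Notations

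Write $\mu(dx)=f(x)dx$ and $S_n^X=\sum_{j\le n}\delta_{X_j}$. For a signed measure, $\|\cdot\|$ is the total variation norm, that is, the supremum of the integrals of functions bounded by 1. A coupling of two sequences is a construction of both on one probability space. Constants $C$ may depend on the laws of the sequences and may change from line to line. We put $1/\infty=0$.

**Condition 1** (with exponent $q$, $1<q\le\infty$): For each finite set $A$ of indices, $(X_j)_{j\in A}$ has a density $c_A$ with respect to $\mu^A$, and $\|c_A\|_{L^q(\mu^A)}\le C^{|A|}$.

This holds if the conditional $\mu$-densities of $X_{n+1}$ given $X_1,\dots,X_n$ are uniformly bounded in $L^q(\mu)$, because conditioning on fewer variables averages them.

**Condition 2:** There are $\varepsilon\in(0,1)$ and a stationary sequence $\{\tilde X_j\}$ such that the following construction gives the law of $\{X_j\}$. Cut between each two consecutive indices independently with probability $\varepsilon$, and fill the pieces with initial segments of independent copies of $\{\tilde X_j\}$.

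For a Markov chain this follows from Doeblin's minorization $P(x,\cdot)\ge\varepsilon\mu$. Condition 2 remains true when $\varepsilon$ is decreased, since some of the cuts can be absorbed into $\tilde X$. It implies uniform mixing with $\phi(k)\le(1-\varepsilon)^k$, so (1.2) converges in $L^1$.

Let $M_n$ be the law of $(X_1,\dots,X_n)$, and let $R_n$ be $(1-\varepsilon)^{n-1}$ times the law of $(\tilde X_1,\dots,\tilde X_n)$. Conditioning on the first cut gives

$$M_n=R_n+\varepsilon\sum_{i=1}^{n-1}R_i\otimes M_{n-i}.\tag{2.1}$$

In particular $R_1=\mu$ and $R_n\le M_n$.

The next lemma shows that Condition 2 reaches well beyond Markov chains. Related regeneration theorems are due to Lalley [12] and Berbee [3].

**Lemma 2.1.** Suppose $M_n$ has a positive density $c_n$ with respect to $\mu^n$. With $c_0=1$, put

$$w_{i,n}=\frac{c_i(x_1,\dots,x_i)\,c_{n-i}(x_{i+1},\dots,x_n)}{c_n(x_1,\dots,x_n)},\qquad1\le i\le n.$$

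If $|w_{i,n+1}-w_{i,n}|\le C\tau^{n-i}$ for some $\tau\in(0,1)$, then Condition 2 holds.

*Proof.* Define $u_n=1-\varepsilon\sum_{i<n}u_iw_{i,n}$. Since $w_{n,n}=1$,

$$u_{n+1}=(1-\varepsilon)u_n-\varepsilon\sum_{i\le n}u_i(w_{i,n+1}-w_{i,n}).$$

Choose $\varepsilon$ with $1-\varepsilon-C\varepsilon/(1-\sqrt\tau)\ge\sqrt\tau$. If $u_{i+1}\ge\sqrt\tau\,u_i>0$ for $i<n$, then $u_i\le\tau^{-(n-i)/2}u_n$, and the last display gives $u_{n+1}\ge\sqrt\tau\,u_n$. Hence the measures $R_n=u_nM_n$ are positive, and they satisfy (2.1).

Iterating (2.1) gives

$$M_n=\sum_{s\ge1}\ \sum_{n_1+\dots+n_s=n}\varepsilon^{s-1}R_{n_1}\otimes\dots\otimes R_{n_s}.\tag{2.2}$$

So (2.1) also holds with $M_{n-i}\otimes R_i$ in place of $R_i\otimes M_{n-i}$. Integrate out the last coordinate in (2.1), and the first coordinate in this variant. Both resulting marginals of $R_{n+1}$ equal $(1-\varepsilon)R_n$. Thus the $R_n/(1-\varepsilon)^{n-1}$ are the laws of a stationary sequence, and (2.2) is Condition 2. □

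**Remark 1.** Let $h(y\mid x)$ be the conditional $\mu$-density of an observation given its whole past $x$. Suppose $h(y\mid x)\le\exp(C\tau^l)\,h(y\mid x')$ whenever $x$ and $x'$ agree in their last $l\ge0$ coordinates. Then $e^{-C}\le h\le e^C$ and $|\log(w_{i,n+1}/w_{i,n})|\le C\tau^{n-i}$, so both conditions hold with $q=\infty$.

This covers Markov chains of any order whose transition density relative to $\mu$ is bounded away from $0$ and $\infty$. Both conditions also pass to $\{\psi(X_j,U_j)\}$, where the $U_j$ are i.i.d. and independent of $X$. The corresponding hidden Markov models are therefore covered.

Let $\Pi$ be a Poisson process with a nonatomic intensity $\lambda$ of finite mass $\Lambda$. Write $D_zF(\omega)=F(\omega+\delta_z)-F(\omega)$. Let $I_j(u)$ be the integral of $u$ with respect to $(\Pi-\lambda)^{\otimes j}$, diagonals omitted. We shall use Mecke's equation [13, Chapter 4],

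$$E\sum_{z\in\Pi}H(z,\Pi-\delta_z)=\int EH(z,\Pi)\,\lambda(dz).\tag{2.3}$$

**Lemma 2.2.**

(a) For bounded $F$ and integrable $u$, $\ \int u\,E[D_{z_1}\cdots D_{z_j}F(\Pi)]\,d\lambda^j=E[F(\Pi)I_j(u)]$.

(b) For $1\le p\le2$, $\ \|I_j(u)\|_p\le(2j)^j\|u\|_{L^p(\lambda^j)}$.

(c) For $2\le p<\infty$ and $\Lambda\ge1$, $\ \|I_j(u)\|_p\le(2pj\sqrt\Lambda)^j\|u\|_{L^p((\lambda/\Lambda)^j)}$.

*Proof.* Expand $(\Pi-\lambda)^{\otimes j}$ and apply (2.3) repeatedly. This gives (a) and $\|I_j(u)\|_1\le2^j\|u\|_1$. Also $\|I_j(u)\|_2\le\sqrt{j!}\,\|u\|_2$ [13, Chapter 12], so (b) follows from the Riesz–Thorin theorem.

Let $p$ be even and $u$ bounded. By the moment formula [13, Theorem 12.7], $EI_j(u)^p$ is a sum over partitions of the $pj$ arguments of $p$ copies of $u$. Every class has at least two elements, and at most one from each copy. The corresponding term is the $\lambda$-integral of the product, with the arguments in each class identified.

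There are at most $(pj)^{pj}$ terms. By Hölder's inequality each is at most $\Lambda^{pj/2}\|u\|^p_{L^p((\lambda/\Lambda)^j)}$ in absolute value. This proves (c) for even $p$, with $p$ in place of $2p$. Approximation of $u$ and interpolation give the general case. □

**Lemma 2.3** (Goldstein [8]). Let $\{Z_i\}$ and $\{Z_i'\}$ be random sequences in a Polish space. Suppose the total variation distance between the laws of $(Z_l)_{l\ge i}$ and $(Z'_l)_{l\ge i}$ tends to zero. Then there is a coupling in which, almost surely, $Z_i=Z_i'$ for all large $i$.

## 3. Main Results

We first place the observations in continuous time. Let $X$ and $Y$ satisfy Conditions 1 and 2 with the same $\mu$ and $q$. We may take the same $\varepsilon$ for both.

Call a finite sequence of real numbers a *word*, and its entries *letters*. The measure $\nu_0=\varepsilon^2\sum_{t\ge1}R_t^X$ on words has mass $\varepsilon$. Let words arrive on $(0,\infty)$ as a Poisson process with intensity $\nu_0$ per unit time. By Condition 2, the letters read in order have the law of $\{X_j\}$. They arrive at mean rate 1 and are almost surely distinct. Define $\nu_1$ from $Y$ in the same way, and put $\nu_s=(1-s)\nu_0+s\nu_1$.

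Take a time interval of length $T=2^i$, and divide it into $L=T/b$ cells of length $b$, where $b$ is a power of 2. When words arrive with intensity $\nu_s$, let $\Omega_s$ be the counting measure of the pairs $(l,x)$ such that the letter $x$ arrives in cell $l$.

Words of length one have intensity $\varepsilon^2\mu$ for every $s$. They form a Poisson process $\Pi$, independent of $\Omega_s-\Pi$, with intensity $N\mu$ in each cell, where

$$N=\varepsilon^2b.$$

Put $m=\lceil A_0\log T\rceil$, where $A_0\ge1$ is a sufficiently large constant. Throughout, $T$ is large.

**Lemma 3.1.** Suppose either that $k=2$ and $G^X=G^Y$, or that $k\ge2$ and all $k$-dimensional distributions of $X$ and $Y$ agree. Then there are symmetric functions $\rho_j$ with $\|\rho_j\|_{L^q(\mu^j)}\le m(Cm)^j$ such that, uniformly in $s\in[0,1]$ and $|F|\le1$,

$$\frac d{ds}EF(\Omega_s)=\sum_{j=k+1}^mB_j\Big(\sum_{l=1}^L\delta_l^{\otimes j}\Big)+O(T^{-1}),\qquad\Big|\frac{d^2}{ds^2}EF(\Omega_s)\Big|\le4T^2.\tag{3.1}$$

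Here, for a signed measure $\sigma$ on $\{1,\dots,L\}^j$,

$$B_j(\sigma)=b\sum_{l_1,\dots,l_j}\sigma(l_1,\dots,l_j)\int\rho_j(x_1,\dots,x_j)\,E[D_{(l_1,x_1)}\cdots D_{(l_j,x_j)}F(\Omega_s)]\,d\mu^j.$$

*Proof.* The law of $\Omega_s$ is compound Poisson. Its jump measure is affine in $s$ and has mass $\varepsilon T$. Differentiating the exponential series gives the bound on the second derivative, and

$$\frac d{ds}EF(\Omega_s)=b\sum_l\int EF\Big(\Omega_s+\sum_{i=1}^t\delta_{(l,x_i)}\Big)\,(\nu_1-\nu_0)(d(x_1,\dots,x_t)).$$

Insert the identity

$$F\Big(\omega+\sum_{i=1}^t\delta_{z_i}\Big)=\sum_{A\subset\{1,\dots,t\}}\Big(\prod_{i\in A}D_{z_i}\Big)F(\omega).$$

We claim that the terms with $|A|\le k$ cancel between $\nu_0$ and $\nu_1$. If the $k$-dimensional distributions agree, induction in (2.1) shows that $R_t^X$ and $R_t^Y$ have the same marginals of dimension at most $k$, and the claim follows.

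In the other case, the claim is clear for $|A|\le1$. The terms with $|A|=2$ integrate a symmetric function against

$$\sum_{d\ge1}\sum_{t>d}\varepsilon^2(1-\varepsilon)^{t-1}(t-d)\,\mathcal L(\tilde X_1,\tilde X_{1+d})=\sum_{d\ge1}(1-\varepsilon)^d\mathcal L(\tilde X_1,\tilde X_{1+d}).$$

By Condition 2,

$$\mathcal L(X_1,X_{1+d})-\mu^2=(1-\varepsilon)^d\{\mathcal L(\tilde X_1,\tilde X_{1+d})-\mu^2\}.$$

The symmetrization of the preceding measure therefore has density $\frac12G(x,y)+\frac{1-\varepsilon}\varepsilon f(x)f(y)$. This is the same for $X$ and $Y$, which proves the claim.

For a word of length $t$, the sum of the remaining terms is a value of $F$ minus the terms with $|A|\le k$. It is therefore $O(t^k)$. Words longer than $m$ thus contribute at most $CT\sum_{t>m}t^k(1-\varepsilon)^t$, which is $O(T^{-1})$ when $A_0$ is large.

The other words give (3.1), with $\rho_j$ the symmetrized $\mu^j$-density of

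$$\varepsilon^2\sum_{t\le m}\ \sum_{A\subset\{1,\dots,t\},\ |A|=j}\ (\text{marginal of }R_t^Y-R_t^X\text{ on }A).$$

The bound on $\rho_j$ follows from $R_t\le M_t$ and Condition 1. □

**Lemma 3.2.** Let $b\asymp T^\theta\log^BT$, where $0\le\theta<1$ and $B\ge1$. Suppose that for each large $T=2^i$ a configuration $\Omega^*$ can be obtained from $\Omega_0$ by randomly changing cell labels only, in such a way that

(i) $\|\mathcal L(\Omega^*)-\mathcal L(\Omega_1)\|=O(m^{-2})$;

(ii) the probability that some label changes by more than $m$ is $O(m^{-2})$.

Then there are a coupling and a random permutation $\pi$ of the positive integers such that, almost surely, $Y_j=X_{\pi(j)}$ for all $j$ and $|\pi(j)-j|=O(j^\theta\log^{B+1}j)$.

*Proof.* Relabel the letters of $X$ independently on each interval $(2^i,2^{i+1}]$, obtaining $\Omega_i^*$. Let $\Omega_i^Y$ be the configuration of $Y$ on that interval. Let $U_i^X$ and $U_i^Y$ be the sets of letters arriving in $(0,2^i]$. Forgetting labels in (i) shows that the laws of $U_i^X$ and $U_i^Y$ differ by $O(i^{-2})$.

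Put $Z_i=(U_i^X,\Omega_i^*)$ and $Z_i'=(U_i^Y,\Omega_i^Y)$. The sequence $(Z_l)_{l\ge i}$ is a function of the independent elements $U_i^X,\Omega_i^*,\Omega_{i+1}^*,\dots$. The sequence $(Z'_l)_{l\ge i}$ is the same function of the corresponding elements for $Y$. Their laws thus differ by $O(\sum_{l\ge i}l^{-2})$. Apply Lemma 2.3, and extend the coupling to the two processes of words by conditional distributions.

Almost surely $U_i^X=U_i^Y$ for all large $i$, so the relation $Y_j=X_{\pi(j)}$ defines a permutation. By (ii) and the Borel–Cantelli lemma, for large $i$ the two arrival times of each letter in $(2^i,2^{i+1}]$ differ by at most $d_i=(m+1)b$.

Let $Y_j$ arrive at a time $t$ in this interval. All of $Y_1,\dots,Y_j$ arrive in $X$ by time $t+d_i$. Every letter arriving in $X$ before $t-d_i$ is among $Y_1,\dots,Y_{j-1}$. Hence both $j$ and $\pi(j)$ are indices of letters of $X$ that arrive in $[t-d_i,t+d_i]$.

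Word lengths are geometric and $d_i/i\to\infty$. By Chernoff's bound and the Borel–Cantelli lemma, the number of such letters is almost surely $O(d_i)$, uniformly in $t\le2^{i+1}$. Finally $t/j\to1$ by the strong law. □

We now come to the principal theorem. Its proof combines a dyadic decomposition, as in [11], with the idea of constructing a coupling as a flow along a path of measures, as in Moser [16].

**Theorem 3.3.** Let $\{X_j\}$ and $\{Y_j\}$ be stationary sequences satisfying Conditions 1 and 2, each with respect to its own marginal density, with $2<q\le\infty$. The following are equivalent.

(a) The marginal densities are equal and $G^X=G^Y$, almost everywhere.

(b) There are a coupling and a random permutation $\pi$ of the positive integers such that, almost surely,

$$Y_j=X_{\pi(j)}\ \text{ for all }j,\qquad|\pi(j)-j|=O(j^{1/q}\log^{11}j).\tag{3.2}$$

(c) There is a coupling in which $n^{-1/2}\|S_n^X-S_n^Y\|\to0$ in probability.

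*Proof.* Under (b), $\|S_n^X-S_n^Y\|$ is twice the number of $j\le n$ with $\pi(j)>n$. Hence

$$\|S_n^X-S_n^Y\|=O(n^{1/q}\log^{11}n)\quad\text{a.s.},\tag{3.3}$$

and (c) follows.

Under (c), $\sum_{j\le n}\{g(X_j)-g(Y_j)\}=o_P(\sqrt n)$ for every bounded $g$. The law of large numbers shows that the marginals agree. By the central limit theorem for uniformly mixing sequences with $\sum\phi^{1/2}(k)<\infty$ [9, Chapter 18], each centered sum divided by $\sqrt n$ has a normal limit, possibly degenerate, with variance

$$\operatorname{var}g(X_1)+\iint g(x)g(y)G(x,y)\,dx\,dy.$$

The two variances must be equal. Since $G^X-G^Y$ is symmetric, polarization gives (a).

Now assume (a). We verify the hypotheses of Lemma 3.2 with $b\asymp T^{1/q}m^{10}$, using (3.1) with $k=2$. All error terms are uniform in $s$ and in $|F|\le1$.

*Step 1: dyadic decomposition.* For a dyadic block $J\subset J_0=\{1,\dots,L\}$, let $\sigma_J$ be the uniform distribution on $J$. For $J\ne J_0$, let $J'$ be the dyadic block of twice the length containing $J$. Summing level by level,

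$$\sum_l\delta_l^{\otimes j}=L\sigma_{J_0}^{\otimes j}+\sum_{J\ne J_0}|J|\,(\sigma_J^{\otimes j}-\sigma_{J'}^{\otimes j}).\tag{3.4}$$

By Lemma 2.2(a), applied conditionally on $\Omega_s-\Pi$,

$$B_j(L\sigma_{J_0}^{\otimes j})=T(NL)^{-j}E[F(\Omega_s)I_j(\rho_j)].$$

Since $NL=\varepsilon^2T$, Lemma 2.2(c) with $p=2$ gives

$$\sum_{j=3}^m|B_j(L\sigma_{J_0}^{\otimes j})|\le Tm\sum_{j=3}^m(Cm^2T^{-1/2})^j=O(m^7T^{-1/2}).\tag{3.5}$$

*Step 2: the other terms move letters between adjacent cells.* The value of $B_j(\sigma)$ is unchanged when the coordinates of $\sigma$ are permuted. We may therefore replace $\sigma_J^{\otimes j}-\sigma_{J'}^{\otimes j}$ by $(\sigma_J-\sigma_{J'})\otimes\kappa_{J,j}$, where

$$\kappa_{J,j}=\sum_{i=0}^{j-1}\sigma_J^{\otimes i}\otimes\sigma_{J'}^{\otimes(j-1-i)}.$$

This measure is carried by $(J')^{j-1}$, and its atoms are at most $j|J|^{-(j-1)}$. Moreover

$$\sigma_J-\sigma_{J'}=\sum_{l=1}^{L-1}e_J(l)(\delta_{l+1}-\delta_l),\qquad e_J(l)=(\sigma_J-\sigma_{J'})\{l+1,\dots,L\}.$$

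Here $|e_J(l)|\le1$, and $e_J(l)=0$ unless $l\in J'$. Put

$$\nabla_{l,x}F(\omega)=F(\omega+\delta_{(l+1,x)})-F(\omega+\delta_{(l,x)}),$$

$$u_{J,j,x}((l_2,x_2),\dots,(l_j,x_j))=N^{-(j-1)}\kappa_{J,j}(l_2,\dots,l_j)\,\rho_j(x,x_2,\dots,x_j),$$

$$v_l(x,\Pi)=\varepsilon^{-2}\sum_{J\ne J_0}\sum_{j=3}^m|J|\,e_J(l)\,I_{j-1}(u_{J,j,x}).$$

Note that $\nabla_{l,x}=D_{(l+1,x)}-D_{(l,x)}$. Apply Lemma 2.2(a) to the last $j-1$ variables. From (3.1), (3.4) and (3.5) we obtain

$$\frac d{ds}EF(\Omega_s)=N\sum_{l=1}^{L-1}\int E[v_l(x,\Pi)\nabla_{l,x}F(\Omega_s)]\,\mu(dx)+O(m^{-2}).\tag{3.6}$$

*Step 3: the $v_l$ are small.* Let $p=\min(q,m)$. Apply Lemma 2.2(c) to the restriction of $\Pi$ to the cells of $J'$, whose intensity has mass $2N|J|$. This gives

$$\|I_{j-1}(u_{J,j,x})\|_p\le j\Big(\frac{3m^2}{\sqrt{N|J|}}\Big)^{j-1}\|\rho_j(x,\cdot)\|_{L^p(\mu^{j-1})}.$$

Since $j\ge3$, we have $|J|\cdot|J|^{-(j-1)/2}\le1$. This is where the cancellation of the term $j=2$, and hence the equality $G^X=G^Y$, is essential.

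For a given $l$, at most $3m$ blocks $J$ have $l\in J'$. Minkowski's inequality in $L^p(\mu\otimes P)$ yields

$$\|v_l\|_p\le Cm\sum_{j=3}^mjm(Cm)^j\Big(\frac{3m^2}{\sqrt N}\Big)^{j-1}\le\frac{Cm^9}N\le\frac C{mT^{1/q}}.$$

Let $\bar v_l=v_l1_{\{|v_l|\le1\}}$, and put $\bar v_0=\bar v_L=0$. Replacing $v_l$ by $\bar v_l$ changes (3.6) by at most

$$2NL\max_l\|v_l\|_p^p\le2T\Big(\frac C{mT^{1/q}}\Big)^p.$$

This is $O(m^{-q})$ if $q<\infty$. It equals $2T(C/m)^m$ if $q=\infty$, and $m\ge\log T$. In both cases it is $O(m^{-2})$, so (3.6) holds with $\bar v_l$.

*Step 4: construction of $\Omega^*$.* Let $\eta=T^{-3}$. Define a Markov kernel $H_s$ on configurations as follows. Given $\omega$, choose a subconfiguration $\Pi$ from its conditional law given $\Omega_s=\omega$, taking it empty on an exceptional null set. If $|\Pi|>T^2$, do nothing. Otherwise make at most one of the following mutually exclusive moves, where $z=(l,x)$ runs over the points of $\Pi$:

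- move $z$ to cell $l+1$, with probability $\eta\,\bar v_l(x,\Pi-\delta_z)^+$;
- move $z$ to cell $l-1$, with probability $\eta\,\bar v_{l-1}(x,\Pi-\delta_z)^-$.

These probabilities sum to at most $2\eta T^2\le1$. By (2.3) and $E[|\Pi|;|\Pi|>T^2]=O(T^{-1})$,

$$EH_sF(\Omega_s)-EF(\Omega_s)=\eta N\sum_{l=1}^{L-1}\int E[\bar v_l(x,\Pi)\nabla_{l,x}F(\Omega_s)]\,\mu(dx)+O(\eta T^{-1}).$$

Comparison with (3.6), together with the second derivative bound in (3.1), gives

$$\|\mathcal L(\Omega_s)H_s-\mathcal L(\Omega_{s+\eta})\|=O(\eta m^{-2}).$$

Start from $\Omega_0$, apply $H_0,H_\eta,\dots,H_{1-\eta}$ in turn, and call the result $\Omega^*$. Markov kernels do not increase total variation, so the $1/\eta$ errors add up to $O(m^{-2})$. This is (i) of Lemma 3.2.

At every step, whatever has happened before, a given letter moves with probability at most $2\eta$. The probability that it moves $m$ or more times is at most $\binom{1/\eta}m(2\eta)^m\le2^m/m!$. The expected number of letters is $T$, and $T2^m/m!=O(m^{-2})$. This is (ii), and Lemma 3.2 gives (3.2). □

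**Corollary 3.4.** Let $X$ satisfy Conditions 1 and 2 with $q>2$.

(a) Relation (3.2) can be achieved with $Y$ i.i.d. if and only if $G=0$. This is so, in particular, when the dependence index vanishes.

(b) If $|G(x,y)|\le\gamma f(x)f(y)$ for some $\gamma<1$, then (3.2) can be achieved with $Y$ a reversible Markov chain.

*Proof.* Part (a) is immediate. For (b), let $\Gamma$ be the operator on $L^2(\mu)$ with kernel $G(x,y)/(2f(x)f(y))$. Put $Q=\sum_{d\ge1}(-1)^{d-1}\Gamma^d$. Its kernel is symmetric, has zero marginals, and is bounded in modulus by $\gamma/(2-\gamma)<1$.

The chain with transition $\mu$-density $1+Q(x,y)$ is reversible and satisfies both conditions. Since $\sum_{d\ge1}Q^d=\Gamma$, its kernel (1.2) is $G$. □

**Remark 2.** Part (a) is not confined to pairwise independent sequences. Consider the stationary random walk modulo 1 with step density $1+2\operatorname{Re}(ze^{2\pi ix})$, where $z=(1+3i)/10$. Here $z/(1-z)=i/3$, so

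$$G(x,y)=4\operatorname{Re}\{z/(1-z)\}\cos2\pi(y-x)=0.$$

This chain is therefore an i.i.d. sequence read in a slightly different order.

We next return to the recursive estimates.

**Theorem 3.5.** Let $X$ and $Y$ satisfy the assumptions of Theorem 3.3 and have the same marginal density. Let $\{a_n\}$ be positive and nonincreasing.

(a) Suppose $G^X=G^Y$. Let $K$ have $r+1$ continuous derivatives, with $K^{(r)}(u)$ and $uK^{(r+1)}(u)$ bounded. Then in the coupling (3.2), which depends on neither $K$ nor $\{a_n\}$,

$$\sup_x|f_{n,X}^{(r)}(x)-f_{n,Y}^{(r)}(x)|=O\Big(\frac{n^{1/q}\log^{11}n}{na_n^{r+1}}\Big)\quad\text{a.s.}\tag{3.7}$$

(b) Suppose $G^X\ne G^Y$, $K$ is a probability density and $a_n\to0$. Then no coupling gives $\sup_x|f_{n,X}(x)-f_{n,Y}(x)|=o_P(n^{-1/2})$.

*Proof.* (a) Let $k_a(y)=a^{-r-1}K^{(r)}((x-y)/a)$ and $\Delta_j=S_j^X-S_j^Y$. Summation by parts shows that $n$ times the difference of the estimates is

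$$\int k_{a_n}\,d\Delta_n+\sum_{j<n}\int(k_{a_j}-k_{a_{j+1}})\,d\Delta_j.$$

Uniformly in $x$ and $y$, we have $|k_a|\le Ca^{-r-1}$ and $|\partial k_a/\partial a|\le Ca^{-r-2}$. As the windows are monotone, the displayed expression is at most $Ca_n^{-r-1}\max_{j\le n}\|\Delta_j\|$ in modulus. Now apply (3.3).

(b) Suppose there is such a coupling. Let $g$ be continuous with compact support, and put $g_j(y)=\int g(y+a_ju)K(u)\,du$. Integrating the estimates against $g$ gives $\sum_{j\le n}\{g_j(X_j)-g_j(Y_j)\}=o_P(\sqrt n)$.

Since $g_j\to g$ uniformly and $\sum\phi(k)<\infty$, the sums $\sum_{j\le n}(g_j-g)(X_j)$ and $\sum_{j\le n}(g_j-g)(Y_j)$ have variance $o(n)$. Their means are equal. Hence $\sum_{j\le n}\{g(X_j)-g(Y_j)\}=o_P(\sqrt n)$. As in the proof of Theorem 3.3, this forces $G^X=G^Y$. □

**Remark 3.** Take $q=\infty$, $r=0$ and $a_n=n^{-1/5}$. The standard deviation of the estimate has the usual order $n^{-2/5}$. The distance between the two estimates is $O(n^{-4/5}\log^{11}n)$ when the kernels (1.2) agree. It is never $o_P(n^{-1/2})$ when they differ.

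When the joint densities are less integrable, distributions of higher order enter one after another.

**Theorem 3.6.** Let $k\ge2$ and $1+1/k<q\le2$. Let $X$ and $Y$ satisfy Conditions 1 and 2 and have the same $k$-dimensional distributions. (For $k=2$ it suffices that they have the same $f$ and $G$.) Then there are a constant $B'$, a coupling and a random permutation $\pi$ such that, almost surely, $Y_j=X_{\pi(j)}$ for all $j$ and

$$|\pi(j)-j|=O(j^\theta\log^{B'}j),\qquad\theta=\frac1{k(q-1)}.$$

*Proof.* Put $\gamma=1-1/q$. By Lemma 2.2(a), the $j$-th term of (3.1) equals $E[F(\Omega_s)I_j(u)]$, where $u=bN^{-j}\rho_j1_{\{l_1=\dots=l_j\}}$. With $\lambda$ the intensity of $\Pi$,

$$\|u\|_{L^q(\lambda^j)}=bL^{1/q}N^{-j\gamma}\|\rho_j\|_{L^q(\mu^j)}.$$

Choose $b\asymp T^\theta m^B$ with $B=(2k+5)/(k\gamma)$. Lemma 2.2(b) gives

$$\Big|\frac d{ds}EF(\Omega_s)\Big|\le mbL^{1/q}\sum_{j=k+1}^m(Cm^2N^{-\gamma})^j+O(T^{-1})=O(m^{2k+3}T^{1/q}b^{-k\gamma}+T^{-1}).$$

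Since $\theta k\gamma=1/q$, this is $O(m^{-2})$. Integrate over $s$ and apply Lemma 3.2 with $\Omega^*=\Omega_0$. □

The final theorem gives lower bounds. Its examples resemble those of Janson [10], and part (a) uses the long runs of Erdős and Rényi [7].

**Theorem 3.7.** Let $X$ be i.i.d. uniform on $[0,1)$.

(a) There is a pairwise independent stationary sequence $Y$ with uniform marginals, satisfying Conditions 1 and 2 with $q=\infty$, for which $Y_j=X_{\pi(j)}$ with $|\pi(j)-j|=o(\log j)$ is impossible.

(b) Let $k\ge2$, $1<q<\infty$, $0<\theta\le1$ and $\theta<1/(k(q-1))$. There is a $k$-wise independent stationary sequence $Y$ with uniform marginals, satisfying Conditions 1 and 2 with exponent $q$, for which $Y_j=X_{\pi(j)}$ with $|\pi(j)-j|=O(j^\theta)$ is impossible.

*Proof.* Work modulo 1. Let $Y_1,\dots,Y_k$ be independent and uniform. Independently, let the $\xi_j$ be i.i.d. with a density $g\ge1/2$. Define $Y_j$ for $j>k$ by

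$$\sum_{i=0}^k(-1)^i\binom kiY_{j-i}=\xi_j.\tag{3.8}$$

The vector $(Y_2,\dots,Y_{k+1})$ is again uniform, so $Y$ is stationary.

We can write $Y_j=\sum_{i=0}^{k-1}\binom jiV_i+W_j$, where the $V_i$ are independent uniform variables, independent of the $\xi$'s, and $W_j$ depends only on the $\xi$'s. For any $k$ distinct values of $j$, the integer matrix with entries $\binom ji$ is nonsingular, so it preserves the uniform law on the torus. Thus $Y$ is $k$-wise independent.

Condition 1 holds if $g\in L^q$, since the transition densities are translates of $g$. In Lemma 2.1, $w_{i,n}$ is the reciprocal of a product of at most $k$ values of $g$, and it does not depend on $n$ for $n\ge i+k$. Hence Condition 2 holds.

(a) Take $k=2$, $\delta=10^{-3}$ and $g=\frac12+\frac1{8\delta}1_{[-2\delta,2\delta]}$. If two consecutive terms lie in $A=[0,\delta]$, the next does so with conditional probability at least $1/8$.

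Let $\ell=\lfloor\frac14\log n\rfloor$. Whatever the past, the next $\ell$ terms all lie in $A$ with probability at least $(\delta/2)^28^{-\ell}\ge cn^{-0.52}$, where $c>0$. Such a run therefore occurs before time $n$ with probability tending to 1.

If the displacement were $o(\log j)$, then with probability tending to 1 some $2\ell$ consecutive terms of $X$, starting before $n$, would include $\ell$ points of $A$. But this event has probability at most $n(4\delta)^\ell\to0$.

(b) Since $1+k\theta<q/(q-1)$, we can choose $s$ and $\alpha$ with $1+k\theta<s<1/\alpha<q/(q-1)$. Take $g(x)=\frac12+\frac12\alpha x^{\alpha-1}$ on $(0,1)$, which belongs to $L^q$. As $s\alpha<1$, with probability tending to 1 some $j\le n$ has $\xi_j\le n^{-s}$.

Suppose that for some constant $M$ the event $\{|\pi(j)-j|\le Mj^\theta\text{ for all }j\}$ has positive probability. On this event such a $j$ produces $k+1$ distinct terms of $X$ whose combination (3.8) lies in $[0,n^{-s}]$. Their indices are at most $(M+1)n$ and lie within $2Mn^\theta+k$ of one another. The probability that $X$ contains such terms is $O(n^{1+k\theta-s})\to0$, a contradiction. □

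## Conclusions

1. Under Conditions 1 and 2 with $q>2$, the pair $(f,G)$ is a complete invariant for rearrangement with displacement $o(\sqrt j)$. For $q=\infty$, whenever such a rearrangement exists there is one with displacement $O(\log^{11}j)$.

2. For $q=\infty$ and equal $(f,G)$, one coupling serves all the recursive estimates in Theorem 3.5(a). The two estimates differ by no more than the weight of $O(\log^{11}n)$ observations.

3. For $1+1/k<q\le2$ and equal $k$-dimensional distributions, the exponent $1/(k(q-1))$ is best possible. In particular, equal bivariate distributions guarantee a displacement $o(j)$ when $q>3/2$, and do not guarantee even $O(j)$ when $q<3/2$.

4. Some questions remain open. For $q=\infty$ the best power of the logarithm lies between 1 and 11. For $2<q<\infty$ the best power of $j$ lies between $1/(2(q-1))$ and $1/q$. Condition 2 implies $f_{12}(x,y)\ge\varepsilon f(x)f(y)$, so Gaussian autoregressions with nonzero lag-one correlation are not covered.
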